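\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MDR}{\hat\theta_{\mathrm{MDR}}}
\newcommand{\RDR}{\hat\theta_{\mathrm{RDR}}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\sfl}{\mathsf{l}}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfu}{\mathsf{u}}
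\newcommand{\sfv}{\mathsf{v}}
\newcommand{\sfw}{\mathsf{w}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfW}{\mathsf{W}}

\title{Product Rates for Doubly Robust Estimators with\\ Stable Continuous-Time Nuisance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When both nuisance parameters of a doubly robust estimator are processes in continuous time, its remainder is the Stieltjes integral of one estimation error against the other. Existing general theory assumes that this integral is negligible, or controls it through root-$n$ linear expansions or convergence in total variation. Neither device applies to step-function estimators that converge at nonparametric rates. We prove that the integral is bounded by a product of two rates, one for each estimator. Each rate is the sum of a bias and a measure of the effect of replacing one observation. The estimators may be nonlinear, discontinuous in time and fitted on the same sample. This gives rate double robustness of the usual cross-fitted estimator under a product condition, together with a necessary and sufficient condition on the biases. It also gives model double robustness without a linear expansion of either process. Counterexamples show that the product condition is sharp and that total variation cannot be weakened to $p$-variation for any $p>1$. The main tool is a bilinear Efron--Stein inequality that holds in arbitrary normed spaces with an absolute constant.
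\end{abstract}

\section{Introduction}

Doubly robust estimators are standard tools for missing data and causal inference \citep{bang,vdlr}. They remain consistent when one of two working models is wrong. With cross-fitting, they are also asymptotically normal when the product of the two nuisance error rates is $o(n^{-1/2})$ \citep{dml}. The product condition is useful because each nuisance estimator can be studied on its own.

This convenience is lost under censoring, truncation and continuous-time treatment. There the remainder is a cross integral of the form $\int(\hat H-H)\,d(\hat Q-Q)$. \citet{ying} gave a general theory for such problems, consisting of two theorems. His model double robustness theorem requires root-$n$ linear expansions of both processes, one of them in total variation. His rate double robustness theorem assumes that the cross integral is $o(n^{-1/2})$, and he raises the question of sufficient conditions for that assumption. The same type of assumption appears in \citet{wang} and \citet{westling}. It can be verified when the estimated hazard functions themselves converge, as with the smooth estimators of \citet{rytgaard}. The recent sufficient conditions of \citet{zhang} are of this kind, and those authors note that they do not directly cover step functions. Yet most nonparametric survival estimators are step functions, and a step function cannot approach a nonconstant continuous function in total variation.

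In this paper we obtain a product condition that covers step functions. Total variation is applied to the bias of an estimator and to the change caused by replacing one observation. It is never applied to the estimation error. With the resulting rates $r_H$ and $r_Q$, we show that the cross integral has $L^2$ norm at most $13\,r_Hr_Q$ at every sample size. No smoothing in time, linear expansion or separation of the two training samples is needed, and $H$ may have paths of unbounded variation. To our knowledge, this is the first general product bound for the cross integral that allows both estimators to be discontinuous and slower than root-$n$.

Stability under replacement of one observation is a classical notion \citep{efronstein,bousquet}. \citet{chen} used it to dispense with cross-fitting, and we borrow their argument for that purpose. They control the empirical process term, and assume that the second-order remainder is bounded by squared $L^2$ errors. That bound is unavailable in continuous time, and our contribution is to control the remainder itself by stability.

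Section~\ref{sec:ee} describes the estimating equations and states the product bound. Sections~\ref{sec:mdr} and~\ref{sec:rdr} treat model and rate double robustness. Section~\ref{sec:dis} discusses limitations, and the proofs are in the Appendix.

\section{Continuous-Time Doubly Robust Estimating Equations}\label{sec:ee}

\subsection{General Class of Estimating Equations}

We observe independent copies $\cO_1,\dots,\cO_n$ of $\cO$, with empirical measure $\PP_n$. The symbol $\PP$ denotes integration over a new observation with all fitted quantities held fixed, while $\E$ and $\|\cdot\|_p$ refer to all sources of randomness. For a path $f$ on $[0,\tau]$, where $\tau\le\infty$, let $|f|_{\sup}=\sup_t|f(t)|$, and let $|f|_{\TV}$ be $|f(0)|$ plus the total variation of $f$. For a process $f$ that depends on $\cO$, put
\[
\|f\|_{\sup,2}=(\PP|f|_{\sup}^2)^{1/2},\qquad \|f\|_{\TV,2}=(\PP|f|_{\TV}^2)^{1/2}.
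\]
All processes are jointly measurable, all suprema are taken to be measurable, and integrators are right-continuous. The notation $\lesssim$ hides constants that do not depend on the sample size.

Following \citet{ying}, we consider estimating functions $\Xi\{H(\theta),Q\}$ built from the bilinear map
\[
\Xi(f,g)=f(\tau)g(\tau)-\int_{(0,\tau]}f(t)\,dg(t).
\]
The integral is a pathwise Lebesgue--Stieltjes integral. Write $\ip fg=\PP\,\Xi(f,g)$. Then
\begin{equation}\label{eq:basic}
|\Xi(f,g)|\le2|f|_{\sup}|g|_{\TV},\qquad |\ip fg|\le2\|f\|_{\sup,2}\|g\|_{\TV,2}.
\end{equation}
The true nuisance processes are $H(\theta)$ and $Q$. The parameter $\theta$ is finite-dimensional with true value $\theta_0$, and we omit the argument $\theta$ when it equals $\theta_0$. The process $H$ has the same dimension as $\theta$, and bounds involving it are read componentwise.

The estimators $\hat H(\theta)$ and $\hat Q$ are functions of one common training sample of size $m$. They aim at fixed processes $H_*(\theta)$ and $Q_*$, which may differ from the truth.

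\begin{assump}[Bounded paths and population double robustness]\label{as:dr}
For a constant $M$, the quantities $|\hat H(\theta)|_{\sup}$, $|H_*(\theta)|_{\sup}$, $|\hat Q|_{\TV}$ and $|Q_*|_{\TV}$ never exceed $M$. At $\theta_0$, we have $\ip{H'}{Q}=\ip{H}{Q'}=0$ for $H'\in\{H,H_*,\hat H\}$ and $Q'\in\{Q,Q_*,\hat Q\}$.
\end{assump}

\begin{assump}[Identification and smoothness in the parameter]\label{as:z}
The parameter set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The map $\theta\mapsto\hat H(t;\theta)$ always has a derivative that is bounded by $M$ and $M$-Lipschitz. The function $\Psi(\theta)=\ip{H_*(\theta)}{Q_*}$ has no zero other than $\theta_0$, and it has a nonsingular derivative $J$ at $\theta_0$.
\end{assump}

\subsection{Examples}

\citet{ying} uses this class to describe right censoring with time-dependent covariates or proxies, left truncation, and continuous-time causal inference. We illustrate our results with the following case.

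\begin{exm}[Covariate-dependent right censoring]\label{ex:cens}
Let $\tau<\infty$. An event time $T$ and a censoring time $C$ are positive and independent given covariates $X$. Their conditional survival functions $S(t\mid x)$ and $G(t\mid x)$ are continuous in $t$ and bounded away from zero on $[0,\tau]$, with cumulative hazards $\Lambda_T$ and $\Lambda_C$. Put $\tilde T=\min(T,C)$, $N_T(t)=\one(\tilde T\le t,T\le C)$ and $N_C(t)=\one(\tilde T\le t,C<T)$. For $\theta_0=\PP(T>\tau)$, take
\[
H(t;\theta)=\{1-N_T(t)\}u(t\mid X)-\theta,\qquad Q(t)=\{1-N_C(t)\}w(t\mid X),
\]
where $u(t)=S(\tau)/S(t)$ and $w=1/G$. Replace $(u,w)$ by any bounded $u'$ with $u'(\tau)=1$ and any $w'$ of bounded variation with $w'(0)=1$. This gives the augmented inverse probability of censoring weighted function
\[
\Xi=\one(\tilde T>\tau)w'(\tau)+\int_{(0,\tau]} u'(t)\{w'(t-)\,dN_C(t)-\one(\tilde T>t)\,dw'(t)\}-\theta .
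\]
Since $\E(dN_C\mid X)=-S\,dG$,
\begin{equation}\label{eq:mean}
\E(\Xi\mid X)=S(\tau)G(\tau)w'(\tau)-\int_{(0,\tau]}Su'\,d(Gw')-\theta .
\end{equation}
This equals $S(\tau\mid X)-\theta$ if $u'=u$ or $w'=w$, which is population double robustness. Here $J=-1$.
\end{exm}

\subsection{Why can the gap be closed?}

The empirical distribution function of a continuous law stays at total variation distance $2$ from the truth. However, it has no bias, and replacing one observation moves it by at most $2/m$ in total variation. These are the two features that we measure.

Let $\bar H=\E\hat H$ and $\bar Q=\E\hat Q$ be the pointwise means over the training sample. A superscript $(i)$ indicates that the $i$th training observation has been replaced by an independent copy. Define the \emph{stabilities} and the \emph{biases} by
\begin{align*}
s_H^2&=\sum_{i=1}^m\big(\E\|\hat H-\hat H^{(i)}\|_{\sup,2}^4\big)^{1/2},& b_H&=\|\bar H-H_*\|_{\sup,2},\\
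s_Q^2&=\sum_{i=1}^m\big(\E\|\hat Q-\hat Q^{(i)}\|_{\TV,2}^4\big)^{1/2},& b_Q&=\|\bar Q-Q_*\|_{\TV,2},
\end{align*}
and set $r_H=s_H+b_H$ and $r_Q=s_Q+b_Q$. We write $r_H(\theta)$ for the rate of $\hat H(\theta)$. The squared stabilities are analogues of the jackknife variance. For kernel estimators, Section~\ref{sec:step} shows that $r_H$ and $r_Q$ have the familiar bound $h^\gamma+(mh^d)^{-1/2}$.

If $\hat H$ and $\hat Q$ came from independent samples, as in the double cross-fitting of \citet{neweyrobins}, we could condition on one and apply the scalar Efron--Stein inequality to the other. For a common sample, one would like to bound $\|\hat Q-\bar Q\|_{\TV,2}$ by a multiple of $s_Q$, but the empirical distribution function shows that this is false. In fact, for functions of independent signs, a norm inequality of that form holds exactly in spaces of Rademacher type $2$ \citep{ivv}. The next theorem shows that the \emph{pairing} of two errors obeys the desired bound in every space.

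Let $Z=(Z_1,\dots,Z_m)$ have independent coordinates, and let $Z'$ be an independent copy. Write $x^{i,a}$ for the vector $x$ with its $i$th coordinate replaced by $a$.

\begin{thm}[Bilinear Efron--Stein inequality]\label{thm:es}
Let $F$ be bounded and measurable, with $\E F(z,Z)=\E F(Z,z)=0$ for every $z$. Suppose there are nonnegative measurable functions $A_i$ and $B_j$ such that, for all $i,j,x,y,a,b$,
\begin{equation}\label{eq:mixed}
|F(x,y)-F(x^{i,a},y)-F(x,y^{j,b})+F(x^{i,a},y^{j,b})|\le A_i(x,a)B_j(y,b).
\end{equation}
Put $\sigma_{A,p}^2=\sum_i\|A_i(Z,Z_i')\|_p^2$, and define $\sigma_{B,p}$ likewise. Then
\begin{align}
|\E F(Z,Z)|&\le\sigma_{A,2}\,\sigma_{B,2},\label{eq:es1}\\
\|F(Z,Z)\|_2&\le(2+3\sqrt2)\,\sigma_{A,4}\,\sigma_{B,4}.\label{eq:es2}
\end{align}
\end{thm}

Inequality \eqref{eq:es1} is the usual covariance form of the Efron--Stein argument. The new part is \eqref{eq:es2}. It uses only one difference in each argument of $F$, and its constant does not depend on $m$.

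We apply it to the cross integral and to its deterministic counterpart,
\[
R=\ip{\hat H-H_*}{\hat Q-Q_*},\qquad \beta=\ip{\bar H-H_*}{\bar Q-Q_*}.
\]

\begin{cor}[Product bound]\label{cor:prod}
Under Assumption~\ref{as:dr}, $|\beta|\le2b_Hb_Q$ and
\[
\|R-\beta\|_2\le13\,s_Hs_Q+2(s_Hb_Q+b_Hs_Q).
\]
In particular, $\|R\|_2\le13\,r_Hr_Q$.
\end{cor}

\begin{rem}
To bound $R$, it is enough that the estimators be close to stable ones. If $\tilde R$ is the cross integral of another pair $(\tilde H,\tilde Q)$, then bilinearity and \eqref{eq:basic} give
\[
|R|\le|\tilde R|+2\|\hat H-H_*\|_{\sup,2}\|\hat Q-\tilde Q\|_{\TV,2}+2\|\hat H-\tilde H\|_{\sup,2}\|\tilde Q-Q_*\|_{\TV,2}.
\]
The choice $\tilde Q=Q_*$ recovers the bound for estimators that converge in total variation. Choosing $\tilde H$ and $\tilde Q$ to be the linear approximations in Assumption 3 of \citet{ying} recovers that case, when the influence processes are bounded in the respective path norms.
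\end{rem}

\section{Model Double Robustness}\label{sec:mdr}

Here the nuisance processes are fitted on the whole sample, so $m=n$, and one of their limits may be wrong.

\subsection{Assumptions}

Let $\hat\Psi(\theta)=\PP_n\Xi\{\hat H(\theta),\hat Q\}$, and let $\MDR\in\Theta$ satisfy $\hat\Psi(\MDR)=o_p(n^{-1/2})$. Each observation is used twice, so we also need its effect on its own fitted paths,
\[
\kappa(\theta)=\frac1n\sum_{i=1}^n\E\Big\{|\hat H(\theta)-\hat H^{(i)}(\theta)|_{\sup}(\cO_i)+|\hat Q-\hat Q^{(i)}|_{\TV}(\cO_i)\Big\}.
\]

\begin{assump}[Vanishing rates]\label{as:cons}
We have $r_Q\to0$, and $r_H(\theta)\to0$ for each $\theta\in\Theta$.
\end{assump}

\begin{assump}[Small own effect]\label{as:own}
We have $\kappa(\theta)\to0$ for each $\theta\in\Theta$, and $\kappa(\theta_0)=o(n^{-1/2})$.
\end{assump}

\subsection{Main Result}

Define the finite-dimensional statistic
\[
\ell_n=\ip{\hat H}{Q_*}+\ip{H_*}{\hat Q}.
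\]
Its first term vanishes if $Q_*=Q$, and its second term vanishes if $H_*=H$.

\begin{thm}\label{thm:mdr}
Suppose that Assumptions~\ref{as:dr}--\ref{as:own} hold, and that $H_*=H$ or $Q_*=Q$. Then $\MDR\to\theta_0$ in probability. If also $r_Hr_Q=o(n^{-1/2})$, then
\begin{equation}\label{eq:mdr}
\hat\Psi(\theta_0)=\PP_n\Xi(H_*,Q_*)+\ell_n+o_p(n^{-1/2}).
\end{equation}
Under this rate condition, $\MDR$ is asymptotically linear at $\theta_0$ if and only if $\ell_n=\PP_n\varphi+o_p(n^{-1/2})$ for some square-integrable $\varphi$ with mean zero. In that case
\[
J\sqrt n(\MDR-\theta_0)\to\cN\big(0,\Var\{\Xi(H_*,Q_*)+\varphi\}\big)
\]
in distribution. If both limits are correct, this holds with $\varphi=0$.
\end{thm}

\subsection{Discussion and Implications}

Theorem 1 of \citet{ying} and Theorem 2 of \citet{wang} require root-$n$ linear expansions of both processes, uniformly in time. Theorem~\ref{thm:mdr} requires an expansion only of one finite-dimensional linear functional of the correctly specified estimator, and shows that this expansion is necessary. Neither process has to converge at the root-$n$ rate.

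For instance, if $Q_*=Q$ and $r_Q=O(n^{-1/2})$, then $\hat H$ may approach a wrong limit arbitrarily slowly. One may take any bounded estimator and average it over all subsamples of size $k=o(\sqrt n)$, as in \citet{chen}. A replacement affects a fraction $k/n$ of the subsamples. Hence $s_H\le2Mk/\sqrt n\to0$, and the contribution to $\kappa$ is at most $2Mk/n=o(n^{-1/2})$. The only remaining rate requirement on $\hat H$ is that its mean converge.

The term $\varphi$ is the usual correction for a first estimation step \citep{newey}. It is absent from the variance stated in Theorem 1 of \citet{ying}, but it cannot be dropped. To see this, take Example~\ref{ex:cens} without covariates and with $G(\tau)<1$. Let $1/\hat w$ be the Kaplan--Meier estimator of $G$, and let $\hat u$ equal a constant $c$ on $[0,\tau)$. Whenever some subject is at risk after $\tau$,
\[
\sum_i\{\hat w(t-)\,dN_{C,i}(t)-\one(\tilde T_i>t)\,d\hat w(t)\}=0\quad\text{on }(0,\tau],
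\]
so the estimator does not depend on $c$. On the other hand, $\Var\{\Xi(H_*,Q)\}$ is a nonconstant quadratic function of $c$.

\section{Rate Double Robustness}\label{sec:rdr}

We now take $H_*=H$ and $Q_*=Q$, and use cross-fitting in place of Assumption~\ref{as:own}.

\subsection{Estimator Construction and Cross-Fitting}

Fix $L\ge2$. Divide the indices, independently of the data, into folds $\cI_1,\dots,\cI_L$ of size $n/L$. Both $\hat H^{(-l)}$ and $\hat Q^{(-l)}$ are fitted on the same $m=n-n/L$ observations outside $\cI_l$. In this section,
\[
\hat\Psi(\theta)=\frac1n\sum_{l=1}^L\sum_{i\in\cI_l}\Xi\{\hat H^{(-l)}(\theta),\hat Q^{(-l)}\}(\cO_i),
\]
and $\RDR\in\Theta$ satisfies $\hat\Psi(\RDR)=o_p(n^{-1/2})$. This is the usual cross-fitted estimator, with no modification.

\subsection{Assumptions}

\begin{assump}[Product rates]\label{as:rate}
We have $s_Hs_Q+s_Hb_Q+b_Hs_Q=o(n^{-1/2})$.
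\end{assump}

Every factor in this assumption concerns a single estimator. Nothing is assumed about the joint behavior of the two errors.

\subsection{Main Result}

Write $\Sigma=\Var\{\Xi(H,Q)\}$.

\begin{thm}\label{thm:rdr}
Under Assumptions~\ref{as:dr}--\ref{as:cons}, $\RDR\to\theta_0$ in probability. If Assumption~\ref{as:rate} also holds, then
\begin{equation}\label{eq:rdr}
\hat\Psi(\theta_0)=\PP_n\Xi(H,Q)+\beta+o_p(n^{-1/2}),
\end{equation}
and the convergence in distribution
\begin{equation}\label{eq:clt}
J\sqrt n(\RDR-\theta_0)\to\cN(0,\Sigma)
\end{equation}
holds if and only if $\beta=o(n^{-1/2})$. In particular, Assumptions~\ref{as:dr}--\ref{as:cons} and
\[
r_Hr_Q=o(n^{-1/2})
\]
imply \eqref{eq:clt}. The derivative of $\hat\Psi$ at $\RDR$ is consistent for $J$, and the empirical second moment of its summands at $\RDR$ is consistent for $\Sigma$.
\end{thm}

Thus the negligibility of the cross integral, which is a hypothesis in Theorem 2 of \citet{ying}, follows from a product of separate rates. Rates faster than $n^{-1/4}$ for both estimators suffice, as they do in problems without time.

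The next result shows that the product condition and the norm in $s_Q$ cannot be relaxed.

\begin{prop}[Sharpness]\label{prop:sharp}
There is a distribution in Example~\ref{ex:cens} with the following properties. In both parts, the estimators come from proper survival curves, satisfy Assumptions~\ref{as:dr} and~\ref{as:z}, and have $b_H=b_Q=0$.
\begin{enumerate}
\item[(i)] For any positive sequences $a_n,a_n'\to0$ with $\sqrt n\,a_na_n'\not\to0$, there are estimators with $s_H=O(a_n)$ and $s_Q=O(a_n')$ for which \eqref{eq:clt} fails.
\item[(ii)] Define $s_{Q,p}$ like $s_Q$, with $p$-variation in place of total variation, or with the supremum norm if $p=\infty$. There are estimators with uniform errors $O(n^{-1/2}\log n)$ such that $s_H\to0$, $s_{Q,p}\to0$ and $s_Hs_{Q,p}=o(n^{-1/2})$ for every $p\in(1,\infty]$, but $\sqrt n(\RDR-\theta_0)\to-\infty$ in probability.
\end{enumerate}
\end{prop}

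\subsection{Application to Step-Function Estimators}\label{sec:step}

In Example~\ref{ex:cens}, the conditions can be checked on estimated cumulative hazards. Given estimators $\hat\Lambda_T(\cdot\mid x)$ and $\hat\Lambda_C(\cdot\mid x)$ that vanish at zero, form the product integrals
\begin{equation}\label{eq:pi}
\hat u(t)=\prod_{(t,\tau]}(1-d\hat\Lambda_T),\qquad \hat w(t)=\prod_{(0,t]}(1+d\hat\Lambda_C).
\end{equation}
Define $s_T$ and $s_C$ like $s_Q$, with $\hat\Lambda_T$ and $\hat\Lambda_C$ in place of $\hat Q$.

\begin{prop}\label{prop:haz}
If $|\hat\Lambda_T|_{\TV}$ and $|\hat\Lambda_C|_{\TV}$ are bounded by a constant, then Assumptions~\ref{as:dr} and~\ref{as:z} hold, and
\[
r_H\lesssim s_T+\|\E\hat\Lambda_T-\Lambda_T\|_{\sup,2},\qquad
r_Q\lesssim s_C+\|\E\hat\Lambda_C-\Lambda_C\|_{\TV,2}.
\]
\end{prop}

We apply this to conditional Kaplan--Meier estimators. Let $X\in[0,1]^d$, and let $y(t,x)$ be the density of $X$ multiplied by $\PP(\tilde T\ge t\mid X=x)$. Let $f_T(t,x)$ and $f_C(t,x)$ be the subdensities of $(\tilde T,X)$ for events and for censorings. Assume that $\inf y>0$, and that $y(t,\cdot)$, $f_T(t,\cdot)$ and $f_C(t,\cdot)$ lie in one H\"older ball of order $\gamma$ for all $t\le\tau$. The subdensities need not be continuous in $t$.

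Partition $[0,1]^d$ into cubes of side $h$. Let $K_h$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor\gamma\rfloor$. For $j\in\{T,C\}$, put
\begin{gather*}
\hat N_j(t\mid x)=\frac1m\sum_iK_h(x,X_i)N_{j,i}(t),\qquad
\hat y(t,x)=\frac1m\sum_iK_h(x,X_i)\one(\tilde T_i\ge t),\\
\hat k(x)=\frac1m\sum_i|K_h(x,X_i)|,\qquad D(t)=\max\{\hat y(t,x),\,c(1+\hat k(x))\}.
\end{gather*}
The constant $c\in(0,1]$ is chosen so that $c(1+\E\hat k)\le\inf y$ for all $x$ and $h$. This is possible because $\E\hat k$ is bounded. Set
\[
d\hat\Lambda_T(t)=d\hat N_T(t)/D(t),\qquad d\hat\Lambda_C(t)=d\hat N_C(t)/D(t+).
\]
When the truncation in $D$ is inactive, \eqref{eq:pi} corresponds to the estimators of $S$ and $G$ of \citet{beran}, with weights $K_h$.

\begin{cor}\label{cor:beran}
If $h\to0$ and $nh^d\to\infty$, these estimators satisfy $r_H+r_Q\lesssim h^\gamma+(nh^d)^{-1/2}$ and $\kappa\lesssim(nh^d)^{-1}$. If $h^{2\gamma}+(nh^d)^{-1}=o(n^{-1/2})$, then $\sqrt n(\RDR-\theta_0)$ and $\sqrt n(\MDR-\theta_0)$ both converge to $\cN(0,\Sigma)$. For $\gamma>d/2$, this includes the usual bandwidth $h\asymp n^{-1/(2\gamma+d)}$.
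\end{cor}

Both fitted curves are step functions, and $|\hat w-w|_{\TV}\ge w(\tau)-1$ at every sample size. The product bound applies even though this error never decreases to zero.

\section{Discussion}\label{sec:dis}

For stable nuisance estimators, continuous-time double robustness follows the classical product rule. Under Assumption~\ref{as:rate}, what remains of the cross integral is the deterministic integral of one bias against the other. Proposition~\ref{prop:sharp}(ii) shows that some information beyond uniform accuracy is required, since nearly parametric uniform rates and exact unbiasedness are not enough.

The results have three limitations. First, stability and bias must be checked for each method. We have not done this for neural networks or for forests grown on large subsamples, and an unstable pair of estimators may still have a negligible cross integral. Second, Assumption~\ref{as:dr} requires bounded paths, which in applications means strict positivity and truncated weights. Third, Assumption~\ref{as:z} excludes estimating functions that are not smooth in $\theta$, such as those for quantiles, which the Donsker condition of \citet{ying} is intended to allow. The expansions \eqref{eq:mdr} and \eqref{eq:rdr} do not use Assumption~\ref{as:z}, so they still give the null distribution of the estimating function in such problems.

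\appendix
\section{Proofs}

We use the scalar Efron--Stein inequality \citep{efronstein,steele} in the form
\[
\Var f(Z)\le\tfrac12\sum_i\E\{f(Z)-f(Z^{i,Z_i'})\}^2 .
\]

\subsection{Proof of Theorem~\ref{thm:es}}

The proof uses two standard devices, Hoeffding's orthogonal decomposition and interpolation by partial resampling; see \citet[Chapter 8]{odonnell}. The additional idea is to symmetrize each component of order $k$ and divide it by $1+\rho^k$, where $\rho$ is the interpolation parameter. After this normalization, the derivative in $\rho$ contains only the mixed differences \eqref{eq:mixed}.

Write $\alpha_i=\|A_i(Z,Z_i')\|_4$ and $\alpha_j'=\|B_j(Z,Z_j')\|_4$. A dot denotes differentiation in $\rho\in[0,1]$.

\medskip\noindent\emph{Step 1: operators on one coordinate.}
Fix a coordinate, with law $\mu$. Let $\nu_\rho$ be the law of a pair $(X,Y)$ in which $X\sim\mu$, and $Y$ equals $X$ with probability $\rho$ and is an independent copy otherwise. Write $\E_\rho$ for expectation under $\nu_\rho$, and let $X',Y'$ be further independent copies of $X$. For bounded measurable $\phi(x,y)$, define $\sfe\phi=\E_\rho\phi$ and
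\begin{align*}
\sfl\phi(z)&=\E\{\phi(z,Y')-\phi(X',Y')\},\qquad
\sfr\phi(z)=\E\{\phi(X',z)-\phi(X',Y')\},\\
\sfd\phi(z)&=\E\{\phi(z,z)-\phi(X',z)-\phi(z,Y')+\phi(X',Y')\}.
\end{align*}
The $\mu$-mean of $\sfd\phi$ is $\E_1\phi-\E_0\phi=\dot\sfe\phi$. Let $\sfc=\sfd-\dot\sfe$ be the centered version of $\sfd$. The operators $\sfl,\sfr,\sfd,\sfc$ do not depend on $\rho$. With $\lambda=\rho/(1+\rho)$, put
\[
\sfu=\sfl+\rho(\sfr+\sfc),\quad \sfv=\sfr+\rho(\sfl+\sfc),\quad
\sfL=\sfl+\lambda\sfc,\quad \sfR=\sfr+\lambda\sfc .
\]
Since $\phi(z,z)-\E_1\phi=(\sfl+\sfr+\sfc)\phi(z)$, we have
\[
\sfu\phi(z)=\E_\rho(\phi\mid X=z)-\E_\rho\phi,\qquad
\sfv\phi(z)=\E_\rho(\phi\mid Y=z)-\E_\rho\phi .
\]
Hence $\sfu$ and $\sfv$ annihilate constants and are contractions from $L^2(\nu_\rho)$ to $L^2(\mu)$. Next,
\begin{equation}\label{eq:LR}
\begin{split}
\E_\lambda\{\phi(X,Y)-\phi(X',Y)\mid X=z\}&=(\sfl+\lambda\sfd)\phi(z),\\
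\E_\lambda\{\phi(X,Y)-\phi(X,Y')\mid Y=z\}&=(\sfr+\lambda\sfd)\phi(z),
\end{split}
\end{equation}
and $\sfL\phi$ and $\sfR\phi$ are the centered versions of these two functions. Finally,
\begin{equation}\label{eq:alg}
\sfu=\sfL+\rho\sfR,\quad \sfv=\sfR+\rho\sfL,\quad
\dot\sfu=\sfR+(1-\lambda)\sfc,\quad \dot\sfv=\sfL+(1-\lambda)\sfc .
\end{equation}

Regard $F$ as a function of the $m$ pairs $(x_i,y_i)$. A subscript on an operator indicates the pair on which it acts, and $\sfu^I=\prod_{i\in I}\sfu_i$. Operators on different pairs commute by Fubini's theorem. In the rest of this proof, $\|\cdot\|$ is the $L^2$ norm under the product law that gives each remaining pair its law $\nu_\rho$ and each variable $z_i$ the law of $Z_i$.

\medskip\noindent\emph{Step 2: two estimates.}
Set $\chi^j=\sfd_jF$, and set $\psi^{ij}=\sfL_i\sfR_jF$ for $i\ne j$. We claim that
\begin{equation}\label{eq:two}
\|\chi^j\|\le\alpha_j\alpha_j',\qquad \|\psi^{ij}\|\le\alpha_i\alpha_j' .
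\end{equation}
Evaluate the mixed difference in \eqref{eq:mixed} at independent pairs $(X_l,Y_l)$, each with its own interpolation parameter, and at independent copies $a=X_i'$ and $b=Y_j'$. Each of the vectors $X$ and $Y$ has the law of $Z$. By H\"older's inequality, the mixed difference therefore has $L^2$ norm at most $\alpha_i\alpha_j'$.

The function $\chi^j$ is a conditional expectation of this difference when $i=j$, pair $j$ has parameter $1$, and the other pairs have parameter $\rho$. By \eqref{eq:LR}, $\psi^{ij}$ is obtained from it by a conditional expectation followed by centering in $z_i$ and $z_j$, when pairs $i$ and $j$ have parameter $\lambda$ and the others have parameter $\rho$. All these operations are $L^2$ contractions, which proves \eqref{eq:two}.

For the second estimate, let $\psi$ be a function of the pairs indexed by a set $K$, and possibly of some variables $z_i$ with $i\notin K$. Let $\psi=\sum_{I\subseteq K}\psi_I$ be its Hoeffding decomposition in those pairs under $\nu_\rho$, so that $\sum_I\|\psi_I\|^2=\|\psi\|^2$. Suppose that $\sfw$ annihilates constants and has norm at most $\eta$ from $L^2(\nu_\rho)$ to $L^2(\mu)$, in each coordinate. Then $\sfw^I\sfe^{K\setminus I}$ annihilates every component other than $\psi_I$. Operator norms multiply under tensor products of Hilbert spaces, so
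\begin{equation}\label{eq:tensor}
\|\sfw^I\sfe^{K\setminus I}\psi\|\le\eta^{|I|}\|\psi_I\| .
\end{equation}

\medskip\noindent\emph{Step 3: the interpolation.}
For $I\subseteq\{1,\dots,m\}$ with $|I|=k$, define
\[
\Phi_I(\rho)=\frac{(\sfu^I+\sfv^I)\,\sfe^{I^c}F}{1+\rho^k},
\]
with the convention $\rho^0=1$. The numerator is a polynomial in $\rho$ whose coefficients are bounded functions of $(z_i)_{i\in I}$. At $\rho=1$, $\Phi_I$ is the Hoeffding component of $F(Z,Z)$ indexed by $I$. At $\rho=0$, the two terms of the numerator are Hoeffding components of $z\mapsto\E F(z,Z)$ and $z\mapsto\E F(Z,z)$, so $\Phi_I(0)=0$. Orthogonality and Minkowski's inequality give
\begin{equation}\label{eq:path}
\|F(Z,Z)\|_2\le\int_0^1\Big(\sum_I\|\dot\Phi_I(\rho)\|^2\Big)^{1/2}d\rho .
\end{equation}

Write $I-j$ for $I\setminus\{j\}$, and let $\sfW=\sum_{j\in I}(\sfR_j\sfu^{I-j}+\sfL_j\sfv^{I-j})$. By \eqref{eq:alg},
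\begin{equation}\label{eq:der}
\dot\Phi_I=\frac{U_I}{1+\rho^k}+\frac{V_I}{(1+\rho^k)^2},
\end{equation}
where
\begin{align*}
U_I&=(1-\lambda)\sum_{j\in I}\sfc_j(\sfu^{I-j}+\sfv^{I-j})\sfe^{I^c}F
+\sum_{j\notin I}\dot\sfe_j(\sfu^I+\sfv^I)\sfe^{I^c-j}F,\\
V_I&=\{(1+\rho^k)\sfW-k\rho^{k-1}(\sfu^I+\sfv^I)\}\sfe^{I^c}F,\qquad V_\emptyset=0 .
\end{align*}
Expanding one factor at a time by \eqref{eq:alg} gives
\[
k(\sfu^I+\sfv^I)=\rho\sfW+\sum_{j\in I}(\sfL_j\sfu^{I-j}+\sfR_j\sfv^{I-j}).
\]
On substitution the terms $\rho^k\sfW$ cancel, and we obtain
\begin{equation}\label{eq:V}
V_I=\sum_{j\in I}\Big[\sfR_j\{\sfu^{I-j}-(\rho\sfv)^{I-j}\}+\sfL_j\{\sfv^{I-j}-(\rho\sfu)^{I-j}\}\Big]\sfe^{I^c}F .
\end{equation}
In particular, $V_I=0$ when $k\le1$.

\medskip\noindent\emph{Step 4: the terms $U_I$.}
Fix $j$, and consider the term of $U_I$ that involves $j$ and $\sfu$. By \eqref{eq:tensor}, the squared norms of these terms sum to at most $\|\sfc_jF\|^2$ over the sets containing $j$, and to at most $\|\dot\sfe_jF\|^2$ over the other sets. These two bounds add up to $\|\chi^j\|^2$, because $\sfc_jF$ and $\dot\sfe_jF$ are the centered part and the mean of $\chi^j$ in $z_j$. The same holds for $\sfv$. The triangle inequality over $j$ and \eqref{eq:two} yield
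\begin{equation}\label{eq:Ubound}
\Big(\sum_I\|U_I\|^2\Big)^{1/2}\le2\sum_j\alpha_j\alpha_j'\le2\sigma_{A,4}\sigma_{B,4}.
\end{equation}

\medskip\noindent\emph{Step 5: the terms $V_I$.}
Let $k\ge2$ and $\sfw(t)=t\sfu+(1-t)\rho\sfv$ for $t\in[0,1]$. This operator annihilates constants and has norm at most $\eta_t=t+(1-t)\rho$. By \eqref{eq:alg}, $\sfu-\rho\sfv=(1-\rho^2)\sfL$, so
\[
\sfu^{I-j}-(\rho\sfv)^{I-j}=(1-\rho^2)\int_0^1\sum_{i\in I-j}\sfL_i\,\sfw(t)^{I-i-j}\,dt .
\]
The same identity holds after interchanging $\sfu$ with $\sfv$ and $\sfL$ with $\sfR$. From \eqref{eq:V} and \eqref{eq:tensor},
\[
\|V_I\|\le2(1-\rho^2)\int_0^1\eta_t^{k-2}dt\sum_{i,j\in I,\ i\ne j}\|\psi^{ij}_{I-i-j}\| .
\]
Now $(1-\rho)\int_0^1\eta_t^{k-2}dt=\int_\rho^1\eta^{k-2}d\eta\le1/(k-1)$. The sum has $k(k-1)\le2(k-1)^2$ terms, so the Cauchy--Schwarz inequality gives
\[
\|V_I\|^2\le8(1+\rho)^2\sum_{i,j\in I,\ i\ne j}\|\psi^{ij}_{I-i-j}\|^2 .
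\]
When we sum over $I$, each Hoeffding component of each $\psi^{ij}$ appears exactly once. By \eqref{eq:two},
\begin{equation}\label{eq:Vbound}
\Big(\sum_I\|V_I\|^2\Big)^{1/2}\le2\sqrt2(1+\rho)\,\sigma_{A,4}\sigma_{B,4}.
\end{equation}

Insert \eqref{eq:der}, \eqref{eq:Ubound} and \eqref{eq:Vbound} into \eqref{eq:path}. Since $\int_0^1\{2+2\sqrt2(1+\rho)\}d\rho=2+3\sqrt2$, this proves \eqref{eq:es2}.

For \eqref{eq:es1}, note that $\Phi_\emptyset(1)=\E F(Z,Z)$ and $\dot\Phi_\emptyset=\sum_j\E\chi^j$. The representation in Step 2 gives $|\E\chi^j|\le\|A_j(Z,Z_j')\|_2\|B_j(Z,Z_j')\|_2$. Sum over $j$, apply the Cauchy--Schwarz inequality and integrate in $\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:prod}}

The bound on $\beta$ is \eqref{eq:basic}. By bilinearity,
\[
R-\beta=\ip{\hat H-\bar H}{\hat Q-\bar Q}+\ip{\hat H-\bar H}{\bar Q-Q_*}+\ip{\bar H-H_*}{\hat Q-\bar Q}.
\]
Let $\hat H_x$ and $\hat Q_y$ be the fits on samples $x$ and $y$, and put $F(x,y)=\ip{\hat H_x-\bar H}{\hat Q_y-\bar Q}$. This function is bounded. It has mean zero in each argument by Fubini's theorem, because $d\bar Q$ is the mean of the random measure $d\hat Q$. By \eqref{eq:basic}, it satisfies \eqref{eq:mixed} with
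\[
A_i(x,a)=2\|\hat H_x-\hat H_{x^{i,a}}\|_{\sup,2},\qquad B_j(y,b)=\|\hat Q_y-\hat Q_{y^{j,b}}\|_{\TV,2}.
\]
So the first term has $L^2$ norm at most $2(2+3\sqrt2)s_Hs_Q\le13s_Hs_Q$. The other two terms have mean zero. The scalar Efron--Stein inequality bounds their $L^2$ norms by $\sqrt2s_Hb_Q$ and $\sqrt2b_Hs_Q$. \qed

\subsection{Proof of Theorem~\ref{thm:mdr}}

We begin with two lemmas, which are also used for Theorem~\ref{thm:rdr}. For fixed $\theta$, write $\xi=\Xi\{\hat H(\theta),\hat Q\}$ and $\xi_*=\Xi\{H_*(\theta),Q_*\}$.

\begin{lem}\label{lem:emp}
Under Assumptions~\ref{as:dr} and~\ref{as:cons}, $\epsilon^2:=\E\,\PP(\xi-\xi_*)^2\to0$. If the estimators are fitted on the whole sample, then also
\[
\E|(\PP_n-\PP)(\xi-\xi_*)|\le2M\kappa(\theta)+o(n^{-1/2}).
\]
\end{lem}

\begin{proof}
All quantities in this proof are evaluated at the fixed $\theta$. By \eqref{eq:basic},
\begin{equation}\label{eq:xi}
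|\xi-\xi^{(i)}|\le2M\big(|\hat H-\hat H^{(i)}|_{\sup}+|\hat Q-\hat Q^{(i)}|_{\TV}\big).
\end{equation}
Hence $\delta_i^2=\E\,\PP(\xi-\xi^{(i)})^2$ satisfies $\sum_i\delta_i^2\le8M^2(s_H^2+s_Q^2)\to0$.

Let $\bar\xi$ be the mean of $\xi$ over the training sample, and let $\Gamma=\bar\xi-\Xi(\bar H,\bar Q)$. We control the three terms of
\[
\xi-\xi_*=(\xi-\bar\xi)+\Gamma+\{\Xi(\bar H,\bar Q)-\xi_*\}.
\]
The scalar Efron--Stein inequality gives $\E\,\PP(\xi-\bar\xi)^2\le\frac12\sum_i\delta_i^2$. At each value of the new observation, $\Gamma$ is the mean of $\Xi(\hat H-\bar H,\hat Q-\bar Q)$. Applying \eqref{eq:es1} at that value, and then the Cauchy--Schwarz inequality, gives $\PP|\Gamma|\le2s_Hs_Q$. Since $|\Gamma|\le4M^2$, we get $\PP\Gamma^2\to0$. The third term has $L^2(\PP)$ norm at most $2M(b_H+b_Q)$. Thus $\epsilon\to0$.

For the second claim we follow the double centering argument of \citet[Lemma 2]{chen}. Let $\phi=\xi-\xi_*-\PP(\xi-\xi_*)$ and $W_i=\phi^{(i)}(\cO_i)$. By \eqref{eq:xi},
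\[
\E\Big|\PP_n\phi-\frac1n\sum_iW_i\Big|\le2M\kappa+\frac1n\sum_i\delta_i=2M\kappa+o(n^{-1/2}).
\]
For $i\ne j$, define $W_i^j$ like $W_i$, with training observation $j$ replaced as well. Both $W_j$ and $W_j^i$ have mean zero given all variables other than $\cO_j$, while $W_i^j$ does not depend on $\cO_j$. This fact and its mirror image give
\[
\E W_iW_j=\E(W_i-W_i^j)(W_j-W_j^i)\le\delta_j\delta_i .
\]
Also $\E W_i^2\le\epsilon^2$. Therefore $\E(n^{-1}\sum_iW_i)^2\le n^{-1}(\epsilon^2+\sum_i\delta_i^2)=o(n^{-1})$.
\end{proof}

\begin{lem}\label{lem:z}
Let $\hat\Psi$ be either of the two estimating functions, and let $\hat\theta$ be the corresponding estimator. Suppose that Assumptions~\ref{as:dr} and~\ref{as:z} hold, and that $\hat\Psi(\theta)\to\Psi(\theta)$ in probability for each $\theta$. Then $\hat\theta\to\theta_0$ and $\partial_\theta\hat\Psi(\hat\theta)\to J$ in probability, and
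\begin{equation}\label{eq:z}
\{J+o_p(1)\}(\hat\theta-\theta_0)=-\hat\Psi(\theta_0)+o_p(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
By dominated convergence and \eqref{eq:basic}, $\hat\Psi$ and its derivative are bounded and Lipschitz, with constants that depend on neither $n$ nor the data. Hence $\Psi$ is Lipschitz too. Every subsequence has a further subsequence along which $\hat\Psi\to\Psi$ almost surely on a countable dense set. By the Arzel\`a--Ascoli theorem, the functions and their derivatives then converge uniformly. So $\hat\Psi\to\Psi$ in $C^1(\Theta)$ in probability. It follows that $\Psi(\hat\theta)=o_p(1)$, and consistency follows from compactness and identification. Integrating the derivative of $\hat\Psi$ along the segment from $\theta_0$ to $\hat\theta$ gives \eqref{eq:z}.
\end{proof}

To prove the theorem, write
\[
\hat\Psi(\theta)=\PP_n\xi_*+(\PP_n-\PP)(\xi-\xi_*)+\PP(\xi-\xi_*).
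\]
By Lemma~\ref{lem:emp} and the law of large numbers, this converges to $\Psi(\theta)$ in probability. Lemma~\ref{lem:z} then gives consistency and \eqref{eq:z}.

At $\theta_0$, the middle term is $o_p(n^{-1/2})$. Since $\ip{H_*}{Q_*}=0$, bilinearity shows that the last term equals $\ell_n+R$. Corollary~\ref{cor:prod} gives $R=o_p(n^{-1/2})$, which proves \eqref{eq:mdr}. By \eqref{eq:z} and \eqref{eq:mdr},
\[
\{J+o_p(1)\}(\MDR-\theta_0)=-\PP_n\xi_*-\ell_n+o_p(n^{-1/2}).
\]
As $J$ is nonsingular, this gives both directions of the equivalence. The limit law follows from the central limit theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rdr}}

Fix $\theta$, and let $\xi_l$ be the version of $\xi$ fitted outside fold $l$. Given its training sample, the average of $\xi_l-\xi_*$ over $\cI_l$ has mean $\PP(\xi_l-\xi_*)$ and variance at most $(L/n)\PP(\xi_l-\xi_*)^2$. By Lemma~\ref{lem:emp},
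\[
\hat\Psi(\theta)=\PP_n\xi_*+\frac1L\sum_{l=1}^L\PP(\xi_l-\xi_*)+o_p(n^{-1/2}),
\]
and this converges to $\Psi(\theta)$ in probability. Lemma~\ref{lem:z} gives consistency, \eqref{eq:z} and the claim about $J$.

At $\theta_0$, Assumption~\ref{as:dr} shows that $\PP(\xi_l-\xi_*)$ is the cross integral $R_l$ of fold $l$. By Corollary~\ref{cor:prod} and Assumption~\ref{as:rate}, $R_l=\beta+o_p(n^{-1/2})$. This proves \eqref{eq:rdr}.

If $\sqrt n\beta\to0$, then \eqref{eq:z} and the central limit theorem give \eqref{eq:clt}. Conversely, \eqref{eq:clt} and \eqref{eq:z} imply $\sqrt n\hat\Psi(\theta_0)\to\cN(0,\Sigma)$. By \eqref{eq:rdr}, $\sqrt n\hat\Psi(\theta_0)-\sqrt n\beta$ has the same limit. The deterministic sequence $\sqrt n\beta$ is therefore bounded, and its only possible limit point is zero.

The condition $r_Hr_Q=o(n^{-1/2})$ implies both Assumption~\ref{as:rate} and $\beta=o(n^{-1/2})$. Finally, the summands of $\hat\Psi$ are uniformly bounded and uniformly Lipschitz in $\theta$. By consistency and Lemma~\ref{lem:emp}, their empirical second moment at $\RDR$ differs by $o_p(1)$ from that of $\Xi(H,Q)$, which converges to $\Sigma$. \qed

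\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\tau=1$. Let $T$ and $C$ be unit exponential variables and $X$ a uniform random sign, all independent. Then $u(t)=e^{t-1}$ and $w(t)=e^t$. Let $\zeta$ be $m^{-1/2}\sum_iX_i$, computed on the training sample and clipped to $[-1,1]$. For a positive integer $\omega$ and numbers $a,a'>0$ with $\omega\max(a,a')\le1/20$, define
\[
\hat u(t)=u(t)\{1+a\zeta\sin(2\pi\omega t)\},\qquad
\hat w(t)=w(t)[1+a'\zeta\{1-\cos(2\pi\omega t)\}].
\]
Both functions are positive, increasing and uniformly bounded, and $\hat u(1)=\hat w(0)=1$. So $\hat u(0)/\hat u$ and $1/\hat w$ are survival curves, and Assumptions~\ref{as:dr} and~\ref{as:z} hold. Since $\zeta$ is symmetric, $b_H=b_Q=0$. Since $|\zeta-\zeta^{(i)}|\le2/\sqrt m$,
\[
s_H\le2a,\qquad |\hat Q-\hat Q^{(i)}|_{\sup}\lesssim a'/\sqrt m,\qquad |\hat Q-\hat Q^{(i)}|_{\TV}\lesssim\omega a'/\sqrt m .
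\]
Formula \eqref{eq:mean} gives $R=-\pi e^{-1}\omega aa'\zeta^2$. Take $\Theta$ to be an interval large enough to contain the exact root of $\hat\Psi$, and let $\RDR$ be that root. Any approximate root differs from it by $o_p(n^{-1/2})$. Conditioning on each training sample in turn, we obtain
\begin{equation}\label{eq:counter}
\sqrt n(\RDR-\theta_0)=Y_n-\frac{\pi\sqrt n\,\omega aa'}{eL}\sum_{l=1}^L\zeta_l^2,
\end{equation}
where $\E Y_n=0$ and $\|Y_n\|_2=O(1)$. Each $\zeta_l$ converges in distribution to a clipped standard normal variable.

For (i), take $\omega=1$, $a=a_n$ and $a'=a_n'$ for large $n$. Pass to a subsequence along which $\sqrt n\,aa'$ has a limit in $(0,\infty]$. If the limit is infinite, \eqref{eq:counter} tends to $-\infty$ in probability. If it is finite, \eqref{eq:counter} is bounded in $L^2$ and its mean has a negative limit. In neither case can it converge to a centered normal law.

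For (ii), take $a=a'=n^{-1/2}\log n$ and $\omega=\lfloor1/(20a)\rfloor$ for large $n$. The $p$-variation of a path $f$ is at most $(2|f|_{\sup})^{1-1/p}|f|_{\TV}^{1/p}$. Hence $s_{Q,p}\lesssim a^{1-1/p}$ and $s_Hs_{Q,p}\lesssim a^{2-1/p}=o(n^{-1/2})$. However, $\sqrt n\,\omega aa'\asymp\log n$, so \eqref{eq:counter} tends to $-\infty$ in probability. \qed

\subsection{Proof of Proposition~\ref{prop:haz}}

We first record a consequence of \eqref{eq:es1}. Let $\hat f$ and $\hat g$ be paths computed from the training sample, with $|\hat f|_{\sup}$ and $|\hat g|_{\TV}$ bounded, and let $\bar f,\bar g$ be their means. The signed measure $\Gamma=\E(\hat f\,d\hat g)-\bar f\,d\bar g$ satisfies
\begin{equation}\label{eq:cov}
|\Gamma|_{\TV}^2\le\sum_i\E|\hat f-\hat f^{(i)}|_{\sup}^2\cdot\sum_i\E|\hat g-\hat g^{(i)}|_{\TV}^2 .
\end{equation}
Indeed, apply \eqref{eq:es1} to $F(x,y)=\int\phi\,(\hat f_x-\bar f)\,d(\hat g_y-\bar g)$, and take the supremum over deterministic $\phi$ with $|\phi|\le1$.

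We use the following facts from \citet{gill}. The product integral of a function $\Lambda$ over any interval is at most $\exp|\Lambda|_{\TV}$ in absolute value. The functions in \eqref{eq:pi} solve
\begin{equation}\label{eq:volt}
\hat u(t)=1-\int_{(t,\tau]}\hat u(s)\,d\hat\Lambda_T(s),\qquad
\hat w(t)=1+\int_{(0,t]}\hat w(s-)\,d\hat\Lambda_C(s),
\end{equation}
and $u,w$ solve the same equations with the true cumulative hazards. The Duhamel equation states that
\[
\prod_{(a,b]}(1+d\Lambda)-\prod_{(a,b]}(1+d\Lambda')
=\int_{(a,b]}\prod_{(a,s)}(1+d\Lambda)\prod_{(s,b]}(1+d\Lambda')\,d(\Lambda-\Lambda')(s).
\]

Fix a covariate value $x$; the constants below do not depend on it. These facts show that $|\hat u|_{\TV}$ and $|\hat w|_{\TV}$ are bounded. Together with Example~\ref{ex:cens}, this gives Assumptions~\ref{as:dr} and~\ref{as:z}. They also give
\begin{equation}\label{eq:lip}
|\hat u-\hat u^{(i)}|_{\sup}\lesssim|\hat\Lambda_T-\hat\Lambda_T^{(i)}|_{\TV},\qquad
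|\hat w-\hat w^{(i)}|_{\TV}\lesssim|\hat\Lambda_C-\hat\Lambda_C^{(i)}|_{\TV}.
\end{equation}
For the second bound, use the Duhamel equation for the supremum norm and then \eqref{eq:volt}. Multiplication by $1-N_T$ does not increase $|\cdot|_{\sup}$, and multiplication by $1-N_C$ at most doubles $|\cdot|_{\TV}$. Hence $s_H\lesssim s_T$ and $s_Q\lesssim s_C$.

For the biases, let $v_j(x)=\sum_i\E|\hat\Lambda_j-\hat\Lambda_j^{(i)}|_{\TV}^2$, so that $\PP v_j\le s_j^2$ for $j\in\{T,C\}$. Taking means in \eqref{eq:volt}, and denoting them by bars, gives
\[
(\bar w-w)(t)=\int_{(0,t]}(\bar w-w)(s-)\,d\Lambda_C(s)+\int_{(0,t]}\bar w(s-)\,d(\bar\Lambda_C-\Lambda_C)(s)+\Gamma_C((0,t]).
\]
By \eqref{eq:cov} and \eqref{eq:lip}, $|\Gamma_C|_{\TV}\lesssim v_C$. It is also bounded, so $|\Gamma_C|_{\TV}\lesssim v_C^{1/2}$. Gronwall's inequality yields
\[
|\bar w-w|_{\sup}\lesssim|\bar\Lambda_C-\Lambda_C|_{\TV}+v_C^{1/2}.
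\]
Substituting this into the previous display gives the same bound for $|\bar w-w|_{\TV}$.

In the same way,
\[
(\bar u-u)(t)=-\int_{(t,\tau]}(\bar u-u)\,d\Lambda_T-\int_{(t,\tau]}\bar u\,d(\bar\Lambda_T-\Lambda_T)-\Gamma_T((t,\tau]),
\]
with $|\Gamma_T|_{\TV}\lesssim v_T^{1/2}$. Since $|\bar u|_{\TV}$ is bounded, integration by parts bounds the second integral by a multiple of $|\bar\Lambda_T-\Lambda_T|_{\sup}$. Gronwall's inequality gives $|\bar u-u|_{\sup}\lesssim|\bar\Lambda_T-\Lambda_T|_{\sup}+v_T^{1/2}$. Taking $L^2(\PP)$ norms completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:beran}}

By scaling, $|K_h(x,x')|\lesssim h^{-d}$, and the kernel vanishes unless $x$ and $x'$ lie in the same cube. It reproduces polynomials of degree at most $\lfloor\gamma\rfloor$. Taylor's theorem therefore gives $|K_hf-f|\lesssim h^\gamma$ uniformly over the H\"older ball, where $K_hf$ is the projection of $f$. Fix $x$, and let $(\hat\Lambda,\hat N,f)$ refer to either $T$ or $C$. For $C$, read $D(t+)$ in place of $D(t)$. The two agree almost surely at each fixed $t$.

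\medskip\noindent\emph{Stability.}
Put $\delta_i(x)=m^{-1}\{|K_h(x,X_i)|+|K_h(x,X_i')|\}$. Then $|\hat N-\hat N^{(i)}|_{\TV}\le\delta_i$ and $|D-D^{(i)}|_{\sup}\le\delta_i$. Moreover, $|\hat N|_{\TV}\le\hat k$, $D\ge c(1+\hat k)$ and $D^{(i)}\ge c$. Hence $|\hat\Lambda|_{\TV}\le1/c$ and
\[
|\hat\Lambda-\hat\Lambda^{(i)}|_{\TV}\le\frac{\delta_i}{c}+\frac{\hat k\,\delta_i}{c^2(1+\hat k)}\le\frac{2\delta_i}{c^2}.
\]
The function $\delta_i$ is bounded by a multiple of $(mh^d)^{-1}$ and is supported on two cubes. The density of $X$ is bounded, so $\PP\delta_i^2\lesssim m^{-2}h^{-d}$. It follows that $s_T+s_C\lesssim(mh^d)^{-1/2}$. By \eqref{eq:lip}, we also have $\kappa\lesssim(nh^d)^{-1}$.

\medskip\noindent\emph{Bias.}
The mean of $d\hat N$ is $K_hf\,dt$, so
\[
d\,\E\hat\Lambda=\E\{1/D(t)\}\,K_hf\,dt+\Gamma(dt).
\]
By \eqref{eq:cov}, $|\Gamma|_{\TV}\le c^{-2}\sum_i\E\delta_i(x)^2\lesssim(mh^d)^{-1}$. The choice of $c$ ensures that $y=\max\{y,c(1+\E\hat k)\}$. Thus, uniformly in $t$ and $x$,
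\[
\E|D(t)-y(t,x)|\le\E|\hat y-y|+\E|\hat k-\E\hat k|\lesssim h^\gamma+(mh^d)^{-1/2}.
\]
Since $d\Lambda=(f/y)\,dt$, and $D$ and $y$ are at least $c$, we conclude that $|\E\hat\Lambda-\Lambda|_{\TV}\lesssim h^\gamma+(mh^d)^{-1/2}$.

Proposition~\ref{prop:haz} now gives the stated rates, because $m\asymp n$. The limit laws follow from Theorems~\ref{thm:mdr} and~\ref{thm:rdr}. \qed

\begin{thebibliography}{99}

\bibitem[Bang and Robins(2005)]{bang}
Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} \textbf{61} 962--973.

\bibitem[Beran(1981)]{beran}
Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research} \textbf{2} 499--526.

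\bibitem[Chen et~al.(2022)]{chen}
Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} \textbf{21} C1--C68.

\bibitem[Efron and Stein(1981)]{efronstein}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{The Annals of Statistics} \textbf{9} 586--596.

\bibitem[Gill and Johansen(1990)]{gill}
Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{The Annals of Statistics} \textbf{18} 1501--1555.

\bibitem[Ivanisvili et~al.(2020)]{ivv}
Ivanisvili, P., van Handel, R. and Volberg, A. (2020). Rademacher type and Enflo type coincide. \emph{Annals of Mathematics} \textbf{192} 665--678.

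\bibitem[Newey(1994)]{newey}
Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} \textbf{62} 1349--1382.

\bibitem[Newey and Robins(2018)]{neweyrobins}
Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Rytgaard et~al.(2022)]{rytgaard}
Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{The Annals of Statistics} \textbf{50} 2469--2491.

\bibitem[Steele(1986)]{steele}
Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{The Annals of Statistics} \textbf{14} 753--758.

\bibitem[van der Laan and Robins(2003)]{vdlr}
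van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.

\bibitem[Wang et~al.(2024)]{wang}
Wang, Y., Ying, A. and Xu, R. (2024). Doubly robust estimation under covariate-induced dependent left truncation. \emph{Biometrika} \textbf{111}. Theorem numbers refer to arXiv:2208.06836.

\bibitem[Westling et~al.(2024)]{westling}
Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{Journal of the American Statistical Association} \textbf{119} 1541--1553.

\bibitem[Ying(2023)]{ying}
Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

\bibitem[Zhang et~al.(2026)]{zhang}
Zhang, Y., Ma, H. and Zhou, Y. (2026). Efficient inference for quantile treatment effects under right censoring. arXiv:2612.11139.

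\end{thebibliography}

\end{document}
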